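\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hu}{\hat{u}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\MS}{\mathtt{MS}\text{-}\mathtt{RHC}}

\title{Uniformly Stabilizable Linearizations Suffice for First-Order\\ Receding Horizon Control with Multiple Shooting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability theory for nonlinear receding horizon control (RHC) without terminal ingredients usually assumes that nonconvex planning problems are solved to near-global optimality, although implementations use local search. Westenbroek, Simchowitz, Jordan and Sastry obtained a guarantee for first-order stationary points under five conditions, including a matching condition and a small input penalty. We show that a multiple shooting formulation needs only one of the five: uniform stabilizability of the linearizations along trajectories. Consider an unconstrained, globally Lipschitz system with this property, a possibly nonconvex cost of quadratic type, and a sufficiently long horizon. Any descent method that reaches an approximate stationary point of an explicit penalty function, from a simple warm start, gives global exponential stability. For non-uniform stabilizability we obtain a radius of attraction that is sharp up to a constant in the worst case. This gives semiglobal stability for a class of feedback linearizable systems with superlinear drift and state-dependent input gain. For uniformly stabilizable systems with bounded Lipschitz Jacobians and quadratic costs, each step takes a polynomial, dimension-free number of convex subproblems. On the same class, every controller that only simulates forward from measured states can need work exponential in the dimension, and so can every controller whose cost is near the global optimum.
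\end{abstract}

\section{Introduction}

Receding horizon control promises to stabilize a nonlinear system with little system-specific insight. One writes down a cost, chooses a long horizon, and leaves the rest to an optimizer. The theory supports this promise when the optimizer is global \cite{JH,GMTT,GPSW}. The optimizers used in practice are local, and they may return a stationary plan that does not approach the target at all.

Westenbroek, Simchowitz, Jordan and Sastry \cite{WSJS} asked when stationarity is enough. They proved exponential stability under five conditions: (1) the costs are strongly convex, (2) the Jacobian linearizations along trajectories are uniformly stabilizable, (3) the input penalty is small, (4) the drift of each linearization lies in the range of its input matrix, and (5) the nonlinearity in the input is small. Their examples show that local search can get stuck, at every horizon, when (3) or (4) fails. They concluded that the cost should be designed around the global geometry of the system, for instance in linearizing coordinates. They left open whether the conditions can be relaxed, in particular for superlinear drift and state-dependent input gain.

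In this paper we show that condition (2) is enough, provided that the planner also treats the states as decision variables. We cut the horizon into segments, penalize the gaps between them, and allow the planner to start from the plan that is identically zero. This plan costs nothing, but it does not start at the measured state. Local search must close the gap, and we prove that it cannot stall before doing so. No Lyapunov function, terminal set, feasible initial plan or change of coordinates is supplied. The scheme needs only bounds on a few constants, including the stabilizability constant $\gamma$.

All of our results concern systems without state or input constraints, and costs that satisfy the growth bounds of Assumption~\ref{a:cost}. They are as follows.
\begin{itemize}
\item \emph{Stationary points} (Theorem~\ref{t:plan}). Every approximate stationary point of the penalized problem is a true trajectory from the measured state. For Lipschitz systems satisfying (2), those that descent can reach from the zero plan are optimal within a factor $O(\gamma)$, at every horizon.
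\item \emph{Stability} (Theorem~\ref{t:rhc}). For such systems, one local solve per step gives global exponential stability with a horizon of order $\gamma^3$. Additional local solves reduce this to order $\gamma\log\gamma$, the order known for global optimizers \cite{TMT,GPSW}. If the stabilizability constant grows with the cost of the trajectory, a Hadamard-type integral gives a radius of attraction. This covers fully actuated manipulators semiglobally, with a suitable polynomial state cost.
\item \emph{Complexity} (Theorem~\ref{t:alg}). Under (2), with bounded Lipschitz Jacobians and quadratic costs, $O(\gamma^3+\gamma^4|x|)$ convex subproblems suffice at state $x$, in any dimension.
\item \emph{Necessity} (Theorem~\ref{t:lower}, Corollary~\ref{c:track}). On that class, single shooting can need exponential work to stabilize, whatever cost and optimizer it uses. Improving the factor $O(\gamma)$ needs exponential work for any method. For Lipschitz systems, (2) is necessary for any controller to track all references with a uniform $L^2$ gain.
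\end{itemize}
The counterexamples of \cite{WSJS} remain valid for the scheme studied there. Both of their systems are globally stabilized by ours, in the original coordinates and with any positive definite quadratic running cost.

\paragraph{Further Background on RHC}
Suboptimal RHC needs only descent, but presupposes a feasible plan ending in a terminal region \cite{SMR}. The guarantees for real-time iterations in \cite{DFABS,LNK} assume an initial guess near a solution. Krener \cite{Krener} describes the choice of the initial guess as an open question. Global results for local methods have used stronger rank conditions than (2). Roulet et al.\ \cite{RSFH} prove global convergence of iterative LQR when the discrete-time input Jacobian is uniformly surjective and inputs are not penalized. Continuation methods \cite{Sussmann,LWH} need an endpoint map of full rank. Control contraction metrics \cite{MS} turn stabilizability of linearizations into a feedback law, but the metric must first be found.

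Several of our ingredients are classical. Multiple shooting is due to Bock and Plitt \cite{BP}, and its local convergence is compared with that of single shooting in \cite{BMD}. Exact penalties \cite{HM} underlie successive convexification \cite{MSXA}, whose limits are KKT points \emph{if} they are feasible. Theorem~\ref{t:plan} removes that proviso in our setting. Controllability is known to give uniform constraint qualifications near a given solution \cite{SZ}. K\"ohler and Zeilinger \cite{KZ} relax the initial condition and use the zero plan to bound the optimal value, but work with global minimizers. Our warm start makes algorithmic the truncation argument of \cite{GMTT}, and our integral condition is modeled on Hadamard's global inversion theorem \cite{Plastock}.

\section{Preliminaries}

We consider the system and cost
\begin{equation}\label{e:sys}
\dot x=F(x,u),\qquad J_T(u;\xi)=\int_0^T\ell(x(t),u(t))\,\rmd t+V(x(T)),\qquad x(0)=\xi,
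\end{equation}
with $x\in\R^n$ and $u\in L^2([0,T],\R^m)$. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for norms of functions of time.

\begin{assumption}\label{a:reg}
$F$ is $C^1$ and $F(0,0)=0$. For $x$ in any bounded set there is a constant $C$ such that $|\partial_xF|\le C(1+|u|)$ and $|\partial_uF|\le C$ for all $u$.
\end{assumption}

This allows all globally Lipschitz and all control-affine $C^1$ vector fields that vanish at the origin.

\begin{assumption}\label{a:cost}
$\ell$ and $V$ are $C^1$, nonnegative, and zero at the origin. For some $\beta,L\ge1$ and $\sigma\ge0$,
\begin{gather*}
\ell\ge|x|^2+|u|^2,\qquad |\langle x,F\rangle|\le L\ell,\\
|\partial_u\ell|\le2\beta\sqrt\ell,\qquad |\partial_x\ell|\le2\beta(\sqrt\ell+\sigma\ell),\qquad |\nabla V|\le2\beta(\sqrt V+\sigma V).
\end{gather*}
\end{assumption}

We say that the cost is of \emph{quadratic type} if $\sigma=0$. For Lipschitz $F$ this includes, after multiplication by a constant, all smooth strongly convex costs of \cite{WSJS} that are minimized at the origin. Convexity is not required, and $V=0$ is allowed. Taking $\sigma>0$ admits state costs of higher degree.

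\subsection{Linearizations}

A \emph{variation} along a trajectory $(x,u)$ is a solution $(\hx,\hu)$, with $\hu\in L^2$, of
\[
\dot{\hx}=\partial_xF(x(t),u(t))\,\hx+\partial_uF(x(t),u(t))\,\hu .
\]
The growth bounds above make $(x,u)\mapsto F(x,u)$ and $(x,u)\mapsto\ell(x,u)$ continuously differentiable from $C^0\times L^2$ to $L^1$. The implicit function theorem then gives the following standard facts. The pairs $(\xi,u)$ whose solution exists on $[0,T]$ form an open subset of $\R^n\times L^2$. On this set the trajectory (in the sup norm) and the cost are $C^1$, and their derivatives are given by variations.

\begin{definition}\label{d:gamma}
The system has \textbf{\emph{$\gamma$-stabilizable linearizations}} if, along every trajectory of finite length and for every unit vector $\eta$, some variation has $\hx(0)=\eta$ and $\|(\hx,\hu)\|_2^2\le\gamma$.
\end{definition}

This is condition (2) of \cite{WSJS}, without its terminal term.

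\subsection{Multiple Shooting Plans}

Fix a replanning interval $\delta>0$ and a horizon $T=N\delta$. A \emph{plan} is an element
\[
z=(\xi_j,u_j)_{j=0}^{N-1}\in\big(\R^n\times L^2([0,\delta],\R^m)\big)^N,\qquad \|z\|^2=\sum_j\big(|\xi_j|^2+\|u_j\|_2^2\big),
\]
for which each \emph{segment} $\tx_j$, the solution from $\xi_j$ with input $u_j$, exists on $[0,\delta]$. Its segment costs and total cost are
\[
c_j=\int_0^\delta\ell(\tx_j,u_j)\,\rmd t,\qquad J(z)=\sum_{j}c_j+V(\tx_{N-1}(\delta)).
\]
Given a measured state $x$, its \emph{defects} are $d_0=\xi_0-x$ and $d_j=\xi_j-\tx_{j-1}(\delta)$ for $j\ge1$. A plan is \emph{connected} if all defects vanish. It is then a trajectory from $x$, with $J(z)=J_T(u;x)$.

\begin{lemma}\label{l:seg}
Let $\Lambda=1/\delta+2L$. Every segment satisfies $\|\tx_j\|_\infty^2\le\Lambda c_j$.
\end{lemma}
\begin{proof}
The minimum of $|\tx_j|^2$ is at most $c_j/\delta$, and its total variation is at most $\int2|\langle\tx_j,F\rangle|\le2Lc_j$.
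\end{proof}

We will use Ekeland's principle \cite{Ekeland} in the following form. Let $f$ be lower semicontinuous and bounded below on a closed subset $X$ of a Hilbert space. For each $z\in X$ and $a>0$ there is $z^*\in X$ with
\begin{equation}\label{e:ek}
f(z^*)+a\|z^*-z\|\le f(z),\qquad f(z')+a\|z'-z^*\|\ge f(z^*)\quad\text{for all }z'\in X.
\end{equation}

\section{Sufficient Conditions for Feasible, Low-Cost Stationary Points}

\subsection{Assumptions and Main Result}

Our only structural assumption lets the difficulty of stabilizing a linearization grow with the cost of the trajectory.

\begin{assumption}\label{a:stab}
There is a continuous nondecreasing $\Gamma:[0,\infty)\to[1,\infty)$ with the following property. Along every trajectory of finite length with cost $J_T=r^2$, and for every unit vector $\eta$, some variation satisfies
\[
\hx(0)=\eta,\qquad \|(\hx,\hu)\|_2+(1+\sigma r)\|\hx\|_\infty\le\Gamma(r).
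\]
\end{assumption}

For Lipschitz systems with $\gamma$-stabilizable linearizations and costs of quadratic type, $\Gamma$ is a constant of order $1+\sqrt\gamma$; see Proposition~\ref{p:ex}. In general, define
\begin{equation}\label{e:phi}
\varphi(r)=\frac1{3\beta}\int_0^r\frac{\rmd s}{\Gamma(s)},\qquad R^*=\varphi(\infty)\in(0,\infty].
\end{equation}
The planner descends the \emph{merit function}
\begin{equation}\label{e:merit}
\Phi(z;x)=\varphi\big(\sqrt{J(z)}\big)+\sum_{j=0}^{N-1}|d_j| .
\end{equation}
The zero plan has merit $\Phi(0;x)=|x|$. For $0<R<R^*$ we put
\[
K=3\beta\,\Gamma(\varphi^{-1}(R)).
\]
Then $\varphi'\ge1/K$ on $[0,\varphi^{-1}(R)]$, and so
\begin{equation}\label{e:level}
\Phi(z;x)\le R\quad\Longrightarrow\quad\sqrt{J(z)}\le K\,\Phi(z;x).
\end{equation}
If $\Gamma$ is constant, then $R^*=\infty$, the number $K=3\beta\Gamma$ does not depend on $R$, and $\Phi=\sqrt J/K+\sum_j|d_j|$.

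\begin{definition}
A plan $z$ with $J(z)=r^2$ is \textbf{\emph{$\epsilon$-stationary}} for $\Phi(\cdot\,;x)$ if, for every direction $h$,
\[
\limsup_{t\downarrow0}\frac{\Phi(z+th;x)-\Phi(z;x)}{t}\ge-\epsilon\,\varphi'(r)\|h\| .
\]
\end{definition}

Local minima and saddle points are both $0$-stationary.

\begin{theorem}\label{t:plan}
Suppose Assumptions~\ref{a:reg}--\ref{a:stab} hold. Let $N\ge1$ and $x\in\R^n$, and let $z$ be $\epsilon$-stationary for $\Phi(\cdot\,;x)$ with $\epsilon\le N^{-1/2}$.
\begin{enumerate}
\item[(a)] The plan $z$ is connected. If $\epsilon=0$, its input is a first-order stationary point of $J_T(\cdot\,;x)$.
\item[(b)] If also $|x|\le R<R^*$ and $\Phi(z;x)\le\Phi(0;x)$, then
\[
J(z)\le K^2|x|^2\le\Lambda K^2\inf_uJ_T(u;x).
\]
\end{enumerate}
\end{theorem}

The theorem does not say that bad stationary points disappear. It says that those with cost above $K^2|x|^2$ have larger merit than the zero plan, so descent from that plan cannot reach them.

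\subsection{Proof of Theorem~\ref{t:plan}}

Assumption~\ref{a:stab} concerns true trajectories, while a plan may jump at every node. We therefore work with the \emph{last} jump, after which the plan is a true trajectory.

Suppose $z$ is not connected, and let $j$ be the largest index with $d_j\ne0$. Write $J(z)=r^2$. Segments $j,\dots,N-1$ form a trajectory with some cost $r_j^2\le r^2$. Along it, take the variation $(\hx,\hu)$ given by Assumption~\ref{a:stab} for $\eta=-d_j/|d_j|$. Let $h$ be zero on the segments before $j$. On each later segment $i\ge j$, let $h$ consist of the value of $\hx$ at the start of that segment and the restriction of $\hu$ to it. Then
\begin{equation}\label{e:h}
\|h\|\le\sqrt N\|\hx\|_\infty+\|\hu\|_2\le\sqrt N\,\Gamma(r).
\end{equation}

Consider the plan $z+th$ for small $t>0$. The defects before $j$ are unchanged. Defect $j$ becomes $d_j+t\eta$. The later defects are $o(t)$, because $(\hx,\hu)$ solves the linearized equation. Hence the sum of the norms of the defects changes by $-t+o(t)$.

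It remains to bound the change in cost. Assumption~\ref{a:cost} and the Cauchy--Schwarz inequality give
\begin{align*}
|DJ(z)h|&\le2\beta\int\sqrt\ell\,(|\hx|+|\hu|)\,\rmd t+2\beta\Big(\sigma\int\ell\,\rmd t+\sqrt V+\sigma V\Big)\|\hx\|_\infty\\
&\le2\sqrt2\,\beta r_j\|(\hx,\hu)\|_2+2\beta r_j(1+\sigma r_j)\|\hx\|_\infty\;\le\;3\beta r\,\Gamma(r),
\end{align*}
where the integrals run over segments $j,\dots,N-1$. If $r>0$, the derivative of $\varphi(\sqrt J)$ along $h$ is $\varphi'(r)DJ(z)h/(2r)\le1/2$.

If $r=0$, then $z=0$ and $\sqrt J$ need not be differentiable. Integrating the gradient bounds of Assumption~\ref{a:cost} shows that $\sqrt{\ell(y,u)}\le\beta(1+o(1))|y|+\beta|u|$ and $\sqrt{V(y)}\le\beta(1+o(1))|y|$ as $y\to0$, uniformly in $u$. Therefore
\[
\limsup_{t\downarrow0}\frac{\sqrt{J(th)}}t\le\beta\big(2\|(\hx,\hu)\|_2^2+\|\hx\|_\infty^2\big)^{1/2}\le\sqrt2\,\beta\,\Gamma(0).
\]
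The upper derivative of $\varphi(\sqrt J)$ is then at most $\sqrt2/3<1/2$.

In both cases the upper derivative of $\Phi$ along $h$ is at most $-1/2$. But \eqref{e:h} gives $\epsilon\varphi'(r)\|h\|\le1/(3\beta)\le1/3$, which contradicts $\epsilon$-stationarity. So $z$ is connected.

Now let $\epsilon=0$. If $J(z)=0$, the input is a global minimizer. Otherwise, build $h$ as above from any variation along $z$ with $\hx(0)=0$. All defects of $z\pm th$ are $o(t)$, so stationarity gives $DJ(z)h=0$. This proves (a). In (b), the first inequality is \eqref{e:level}. The second is Lemma~\ref{l:seg} applied to the first segment of any trajectory from $x$. \qed

\subsection{Connection to Feedback Linearization}

The next proposition verifies the assumptions for three classes of systems. Its proof is in the appendix.

\begin{proposition}\label{p:ex}
Let $F$ be $C^1$ with $F(0,0)=0$.
\begin{enumerate}
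\item[(a)] Suppose $|DF|\le L_F$, the linearizations are $\gamma$-stabilizable, and the cost is of quadratic type. Then Assumption~\ref{a:stab} holds with the constant $\Gamma=\sqrt\gamma+\sqrt{1+3L_F\gamma}$.
\item[(b)] Suppose $F=Ax+B(f(x)+g(x)u)$, where $(A,B)$ is stabilizable, $f,g$ are $C^1$, $f(0)=0$ and $g(x)$ is invertible. Suppose that, for an integer $k\ge0$,
\[
|Df|,\ |g|,\ |g^{-1}|\le C(1+|x|)^k,\qquad |g^{-1}\partial_ig|\le C\quad(1\le i\le n).
\]
Take $\ell=|x|^2+|x|^{4k+2}+|u|^2$ and $V=0$. Then Assumptions~\ref{a:reg}--\ref{a:stab} hold with $\Gamma(r)=C'(1+r)$, so $R^*=\infty$.
\item[(c)] Suppose $DF$ is bounded and Lipschitz, the linearization at the origin is stabilizable, and the cost is of quadratic type. Then Assumption~\ref{a:stab} holds with $\Gamma(r)=C'e^{C'r^2}$.
\end{enumerate}
\end{proposition}

Part (a) covers the pendulum and the flexible-joint arm of \cite{WSJS}. Each of their linearizations is a chain of integrators plus a bounded lower-triangular matrix, and a constant high-gain feedback stabilizes all such systems uniformly. The stuck plans found in \cite{WSJS} have cost growing linearly in $T$, so for long horizons their merit exceeds that of the zero plan.

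Part (b) addresses the open question of \cite{WSJS} on superlinear drift and non-constant $g$. With $k=2$ it covers fully actuated manipulators with revolute joints, including their Coriolis terms. Part (c) shows that, for smooth Lipschitz systems that are linearly stabilizable at the origin, some $\Gamma$ always exists. What distinguishes such systems is how fast it grows.

\subsection{Sharpness of the Radius}\label{s:sharp}

Theorem~\ref{t:rhc} below stabilizes every ball of radius less than $R^*$. Given only $\Gamma$, no controller can guarantee more than a constant multiple of this radius.

Let $\Gamma_0\ge1$ be any continuous nondecreasing function with $b_\infty=\int_0^\infty\rmd s/\Gamma_0(s)<\infty$. Consider
\[
\dot x=x+b(u),\qquad b(u)=\int_0^u\frac{\rmd s}{\Gamma_0(|s|)},\qquad \ell=x^2+u^2,\qquad V=0,
\]
so that $\beta=1$ and $\sigma=0$. Along a trajectory of cost $r^2$ and length at least $1$, the set $E=\{t\in[0,1]:|u(t)|\le2r\}$ has measure $|E|\ge3/4$. The input $\hu=-\eta e^t\mathbf 1_E/(|E|\,b'(u))$ gives $\hx(1)=0$, with $|\hx|\le e$ and $|\hu|\le\frac43e\,\Gamma_0(2r)$. On shorter trajectories take $\hu=0$. Assumption~\ref{a:stab} thus holds with $\Gamma(r)=10\,\Gamma_0(2r)$, and $R^*=b_\infty/60$. Since $|b|<b_\infty$, no input stabilizes a state with $|x|\ge60R^*$.

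\section{First-Order Stability Guarantees for Receding Horizon Control}

\subsection{First-Order RHC with Multiple Shooting}

For a plan $z$ and $1\le j\le N$, the \emph{truncation} $\tau_jz$ consists of segments $1,\dots,j-1$ of $z$, moved one place earlier and followed by zero segments. Thus $\tau_1z$ is the zero plan, and $\tau_Nz$ is the usual shifted plan.

The scheme $\MS$ acts as follows at time $k\delta$, when the measured state is $x_k$.
\begin{enumerate}
\item If $k=0$, the warm start is the zero plan. Otherwise it is the truncation of the previous plan $z_{k-1}$ with the least merit $\Phi(\cdot\,;x_k)$.
\item A local solver, started there, returns a plan $z_k$.
\item The input of the first segment of $z_k$ is applied for time $\delta$.
\end{enumerate}
Choosing the warm start requires no new simulation. We model the solver as in \cite{WSJS}, by descent and approximate stationarity.

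\begin{assumption}\label{a:plan}
There are $\epsilon\in(0,N^{-1/2}]$ and $\theta\in[0,1/2]$ such that, at each measured state $x$, the returned plan has merit no larger than the warm start and lies within distance $\theta|x|$ of an $\epsilon$-stationary plan.
\end{assumption}

Such plans exist, even for $\theta=0$, whenever the warm start has merit at most $R<R^*$. Indeed, Lemma~\ref{l:seg} bounds all segments on that sublevel set, so the set is closed and \eqref{e:ek} applies with $a=\epsilon/K$.

The \emph{prediction error} $w_k$ is $x_{k+1}$ minus the endpoint of the first segment of $z_k$. With an exact model, $w_k=0$ if $\theta=0$, and $|w_k|\le e^{L_F\delta}\theta|x_k|$ if $|DF|\le L_F$.

\subsection{Sufficient Conditions for Exponential Stability of $\MS$}

\begin{theorem}\label{t:rhc}
Suppose Assumptions~\ref{a:reg}--\ref{a:plan} hold. Fix $0<R<R^*$, and let
\[
\lambda=\frac1{32\Lambda K^2},\qquad N\ge1+256\Lambda^3K^6 .
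\]
If $|x_0|\le R$ and $|w_k|\le\lambda|x_k|$ for all $k$, then
\[
|x_k|\le2\sqrt\Lambda\,K(1-\lambda)^k|x_0|,\qquad
\sqrt{J(z_k)}\le K(1-\lambda)^k|x_0|,\qquad
\sum_{k\ge0}c_0(z_k)\le8K^2|x_0|^2 .
\]
If $\Gamma$ is constant, these bounds hold for all $x_0\in\R^n$ with the same $N$. In that case the weaker hypothesis $|w_k|\le\lambda|x_k|+\omega$ gives $|x_k|\le2\sqrt\Lambda K\big((1-\lambda)^k|x_0|+\omega/\lambda\big)$.
\end{theorem}

With an exact model and $\theta=0$, the sum is the infinite-horizon cost of the closed loop, and Lemma~\ref{l:seg} gives exponential decay between samples too. By Proposition~\ref{p:ex}, the closed loop is globally exponentially stable in case (a). In case (b) it is exponentially stable on any prescribed ball, with a horizon that depends on the ball.

At the price of up to $N-1$ more local solves per step, the plans themselves decay exponentially and the horizon can be much shorter. Write $J_j$ for the cost of segments $j,\dots,N-1$, including the terminal cost.

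\begin{corollary}\label{c:sweep}
In Theorem~\ref{t:rhc} take $\theta=0$, and follow each solve by one pass through $j=1,\dots,N-1$. Whenever $J_j>K^2|\xi_j|^2$, replace segments $j,\dots,N-1$ by the result of a local solve with $N-j$ segments, measured state $\xi_j$ and the zero warm start. Then the conclusions hold for every $N\ge1+2\Lambda K^2\log(16\Lambda^{3/2}K^3)$, and the plan $z_k$ satisfies
\[
\|\tx_j\|_\infty^2\le\Lambda K^2e^{-j/(\Lambda K^2)}|x_k|^2\qquad(0\le j<N).
\]
\end{corollary}

For tracking, the stabilizability hypothesis cannot be weakened. Say that \emph{uniform tracking} is achieved if there is a constant $C$ such that, for every reference trajectory $(x^*,u^*)$ on $[0,\infty)$ and every initial state, the chosen input gives
\[
\|(x-x^*,u-u^*)\|_2^2\le C|x(0)-x^*(0)|^2 .
\]

\begin{corollary}\label{c:track}
Let $F$ be $C^1$ and globally Lipschitz. The following are equivalent.
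\begin{enumerate}
\item[(i)] The linearizations are $\gamma$-stabilizable for some $\gamma$.
\item[(ii)] Some choice of inputs, causal or not, achieves uniform tracking.
\item[(iii)] For some $K$ and $N$, the scheme $\MS$ with $\theta=0$, applied to the tracking error with $\ell=|x-x^*|^2+|u-u^*|^2$ and $V=0$, achieves uniform tracking with every solver satisfying Assumption~\ref{a:plan}.
\end{enumerate}
\end{corollary}

\subsection{A Solver with Dimension-Free Iteration Count}

We now meet Assumption~\ref{a:plan} with the prox-linear method \cite{DP}. Suppose $\Gamma$ is constant and $\ell,V$ are quadratic forms. Let $\Phi^{\mathtt{jac}}_z(h)$ be $\Phi(z+h;x)$ with each segment replaced by its first-order expansion about $z$. This is a convex function of $h$. The iteration is
\begin{equation}\label{e:prox}
z^+=z+\arg\min_h\Big\{\Phi^{\mathtt{jac}}_z(h)+\frac\rho2\|h\|^2\Big\}.
\end{equation}
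Put $a=\epsilon/K$ and $\Delta=\min\{\theta|x|,\,a/(4\rho)\}$. The solver returns the first iterate $z$ with $\Phi(z;x)-\Phi(z^+;x)\le a\Delta/4$. At $x=0$ it returns the zero plan.

\begin{theorem}\label{t:alg}
Suppose Assumptions~\ref{a:reg}--\ref{a:stab} hold with $\Gamma$ constant and $\ell,V$ quadratic forms. Suppose $|DF|\le L_F$ and $DF$ is $M$-Lipschitz, with $M>0$. There is $C_0=C_0(\delta,L_F)$ such that, with $\rho=C_0M$, $\epsilon=N^{-1/2}$ and $\theta\in(0,1/2]$, this solver satisfies Assumption~\ref{a:plan} after at most
\[
1+\frac{4K\sqrt N}{\theta}+16\rho K^2N|x|
\]
iterations. In particular, take $\theta=\lambda e^{-L_F\delta}$ and the least $N$ allowed by Theorem~\ref{t:rhc}. With an exact model, $\MS$ is then globally exponentially stabilizing, has closed-loop cost $O(K^2|x_0|^2)$, and uses $O(K^6+MK^8|x_k|)$ iterations at step $k$. The implied constants depend only on $\delta$, $L$ and $L_F$.
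\end{theorem}

Under Proposition~\ref{p:ex}(a) we have $K^2=O(1+\gamma)$, which gives the count stated in the introduction. We count exactly solved convex subproblems, and do not analyze their discretization.

\subsection{Counterexamples}

Could a better cost or optimizer give these guarantees with single shooting? Could one instead compute the near-global optima assumed by the classical theory? On the class of Theorem~\ref{t:alg}, both need exponential work.

A \emph{controller} is any causal, possibly randomized, algorithm. It knows the constants of the problem and the restriction of $F$ to $\{|x|\le1/2\}$, so it may design local terminal ingredients. Otherwise it learns about $F$ from the plant and from simulations. A simulation starts at a chosen state and runs under any open-loop or feedback input. It reveals $F$ and all its derivatives along the resulting trajectory. Each trajectory, including that of the plant, is charged \emph{work} $1+\int|u|\,\rmd t$. Other computation is free.

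A controller is \emph{single-shooting} if every simulation starts at a state already visited by the plant or by an earlier simulation. This includes gradient descent on $J_T$, rollout-based iterative LQR and differential dynamic programming, and sampling-based planners, with any cost and any restarts of the input.

\begin{theorem}\label{t:lower}
There is an absolute constant $C$ such that, for every $m\ge1$ and $\gamma\ge3$, there are two finite families of smooth systems on $\R^{m+1}$ with the following properties. All members are control-affine with a constant input matrix, and $|DF|$ and the Lipschitz constant of $DF$ are at most $C$. The cost is $\ell=|x|^2+|u|^2$, $V=0$, and the initial state is $x_0=(1,0,\dots,0)$.
\begin{enumerate}
\item[(a)] The first family satisfies Assumption~\ref{a:stab} with $\Gamma=C$. For every single-shooting controller and every $W$, there is a member on which the probability of reaching $|x|<1$ with work at most $W$ is at most $W/(2^m-1)$.
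\item[(b)] The second family satisfies Assumption~\ref{a:stab} with $\Gamma=C\sqrt\gamma$, and each member can be steered from $x_0$ to $0$ at cost at most $C$. For every controller and every $W$, there is a member on which the probability of incurring cost below $\gamma/3$ on $[0,\gamma]$ with work at most $W$ is at most $W/(2^m-1)$.
\end{enumerate}
\end{theorem}

Each iteration of \eqref{e:prox} simulates $N$ segments, each with $\int|u|\le\sqrt\delta K|x|$. With $\delta=1$, Theorem~\ref{t:alg} therefore brings every member of the first family into $\{|x|<1/2\}$ with work bounded by an \emph{absolute constant}. On the second family its cost $O(\gamma)$ is, up to a constant, the best that can be guaranteed without exponential work.

\begin{proof}
We hide a bump function, a standard device in oracle lower bounds \cite{NY}. Write $x=(s,y)\in\R\times\R^m$. In both families $\dot y=u$.

Choose a maximal subset of the ball of radius $6$ in $\R^m$ that contains $0$ and has pairwise distances at least $3$. Let $\mathcal V$ be its nonzero points. The balls of radius $3$ about the chosen points cover the ball of radius $6$, so $|\mathcal V|\ge2^m-1$. The closed unit balls $B_v$ about the points $v\in\mathcal V$ are at mutual distance at least $1$. Since $\dot y=u$, trajectories of total work $W$ meet at most $W$ of them. Let $\chi(y)=\chi_0(|y|^2)\in[0,1]$ be a fixed smooth bump, with $\chi(0)=1$ and $\chi(y)=0$ for $|y|\ge1$. Its first two derivatives are bounded independently of $m$.

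\emph{First family.} Let $\psi$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. For $v\in\mathcal V$, let $F_v$ be given by
\[
\dot s=-s+1-\chi(y-\psi(s)v),\qquad\dot y=u .
\]
The origin is an equilibrium, and $F_v$ does not depend on $v$ where $s\le1/2$. Along any trajectory, put $\zeta=\hat y-\psi'(s)\hat s\,v$. The linearization reads
\[
\dot{\hat s}=-\hat s-\nabla\chi\cdot\zeta,\qquad \dot\zeta=\hu-v\,\tfrac{\rmd}{\rmd t}\big(\psi'(s)\hat s\big).
\]
Choose $\hu$ so that $\dot\zeta=-\zeta$. Then $|\zeta|+|\hat s|+|\dot{\hat s}|\le C(1+t)e^{-t}$. Because $|v|\le6$, and $|\dot s|\le1$ wherever $\psi''(s)\ne0$, the same type of bound holds for $\hat y$ and $\hu$. So $\Gamma$ is an absolute constant.

Fix the random seed of the controller. Run it against the decoy $\dot s=1-s$, $\dot y=u$, and stop before the work exceeds $W$. The plant starts in the invariant plane $s=1$, so by the single-shooting restriction every trajectory stays in that plane. These trajectories meet at most $W$ of the balls $B_v$. For every other $v$, the field $F_v$ equals the decoy near each visited point. The run against $F_v$ is then identical, and the plant has $|x|\ge1$ throughout. Averaging over the seed and over $v$ proves (a).

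\emph{Second family.} For $v\in\mathcal V$, let $F_v$ be given by
\[
\dot s=-s/\gamma-\chi(y-v),\qquad\dot y=u .
\]
This does not depend on $v$ where $|y|\le1/2$. The choice $\hu=-\hat y$ gives $|\hat y|\le e^{-t}$ and $|\hat s|\le Ce^{-t/\gamma}$, so $\Gamma=C\sqrt\gamma$.

For $\nu\in[0,1]$, move $y$ linearly from $0$ to $\nu v$ during $[0,1]$, hold it there during $[1,2]$, and return it linearly to $0$ during $[2,3]$. For $\nu=0$ we get $s(3)>0$. For $\nu=1$ we get $s(3)\le e^{-3/\gamma}-e^{-2/\gamma}<0$. Some intermediate $\nu$ gives $x(3)=0$, and its cost is bounded by an absolute constant.

Now use the decoy $\dot s=-s/\gamma$, $\dot y=u$. It agrees with $F_v$ near every point with $y\notin B_v$, so simulations may start anywhere. Against the decoy, the cost on $[0,\gamma]$ is at least $\int_0^\gamma e^{-2t/\gamma}\,\rmd t>\gamma/3$. The same averaging argument proves (b).
\end{proof}

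\section{Future Directions}

The main restriction of this work is the absence of constraints. The proof of Theorem~\ref{t:plan} needs an admissible variation that shrinks the last defect, and saturated inputs can prevent this. It would be useful to find checkable conditions under which such variations exist. For superlinear systems, we do not know whether a single horizon can work globally. Finally, we do not know whether a horizon of order $\gamma\log\gamma$ suffices with only one local solve per step.

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:ex}}]
(a) The variation of Definition~\ref{d:gamma} satisfies
\[
\Big|\tfrac{\rmd}{\rmd t}|\hx|^2\Big|\le2L_F|\hx|(|\hx|+|\hu|)\le3L_F(|\hx|^2+|\hu|^2).
\]
Hence $\|\hx\|_\infty^2\le1+3L_F\gamma$. It is enough to check Definition~\ref{d:gamma} for bounded inputs, as in \cite{WSJS}, because the optimal value of this linear-quadratic problem depends continuously on $u\in L^2$.

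(b) Assumption~\ref{a:reg} is immediate. We have $|F|\le C(1+|x|)^k(|x|+|u|)$, and so
\[
|\langle x,F\rangle|\le C\big(|x|^2(1+|x|)^{2k}+|u|^2\big)\le L\ell
\]
for some $L$. Since $|x|^{4k+1}\le|x|+|x|^{4k+2}$, the gradient bounds hold with $\sigma=1$ and $\beta=2k+2$. Choose $H$ with $A+BH$ Hurwitz, and put
\[
\hu=g^{-1}\big(H\hx-Df\,\hx-(Dg[\hx])u\big).
\]
Then $\dot{\hx}=(A+BH)\hx$, so $|\hx|\le Ce^{-\alpha t}$ for some $\alpha>0$. Moreover
\[
|\hu|\le C\big((1+|x|)^{2k}+|u|\big)|\hx|\le C(1+\sqrt\ell)\,e^{-\alpha t},
\]
which gives $\|\hu\|_2\le C(1+r)$.

(c) Let $\hu=H\hx$ stabilize the linearization at the origin, and let $P(\hx)$ be a quadratic Lyapunov function for that closed loop. Along any trajectory, the Lipschitz bound on $DF$ gives
\[
\dot P\le\big(-2\alpha+C|(x,u)|\big)P\le(-\alpha+C''\ell)P
\]
for some $\alpha>0$. Thus $P(t)\le P(0)e^{C''r^2-\alpha t}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:rhc}}]
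Write $\Phi_k=\Phi(z_k;x_k)$. The zero plan is always a candidate warm start, so
\begin{equation}\label{e:cold}
\Phi_k\le|x_k| .
\end{equation}
In particular $\Phi_0\le R$. Assume inductively that $\Phi_k\le R$, and let $r^2$, $c_j$, $\xi_j$ and $d_j$ refer to $z_k$. By \eqref{e:level} and \eqref{e:cold},
\begin{equation}\label{e:r}
r\le K\Phi_k\le K|x_k| .
\end{equation}
By Theorem~\ref{t:plan}(a), the stationary plan near $z_k$ starts at $x_k$. Hence $|\xi_0-x_k|\le|x_k|/2$, and Lemma~\ref{l:seg} gives
\begin{equation}\label{e:c0}
|x_k|^2\le4\Lambda c_0\le4\Lambda r^2 .
\end{equation}

\emph{The gain from dropping the first segment.} Let $G_k=\varphi(r)-\varphi(\sqrt{r^2-c_0})$. If $x_k\ne0$, then $\varphi'\ge1/K$, \eqref{e:r} and \eqref{e:c0} give
\begin{equation}\label{e:gain}
G_k\ge\frac{c_0}{2Kr}\ge\frac{|x_k|}{8\Lambda K^2}=4\lambda|x_k| .
\end{equation}
If $x_k=0$, then $z_k=0$ and $G_k=4\lambda|x_k|=0$.

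\emph{The loss from truncating.} By Lemma~\ref{l:seg}, $\sum_j|\xi_j|^2\le\Lambda r^2$. So some $j\in\{1,\dots,N-1\}$ satisfies
\begin{equation}\label{e:small}
|\xi_j|\le r\sqrt{\frac{\Lambda}{N-1}}\le\frac{|x_k|}{16\Lambda K^2}=2\lambda|x_k| .
\end{equation}
The last segment of $\tau_jz_k$ is zero, so this plan has no terminal cost and $J(\tau_jz_k)\le r^2-c_0$. If $j\ge2$, its defects relative to $x_{k+1}$ are
\[
d_1-w_k,\quad d_2,\ \dots,\ d_{j-1},\quad d_j-\xi_j,\quad0,\ \dots,\ 0 .
\]
If $j=1$, the only defect that can be nonzero is $d_1-\xi_1-w_k$. In both cases, the choice of warm start and the descent property give
\begin{equation}\label{e:step}
\Phi_{k+1}\le\Phi(\tau_jz_k;x_{k+1})\le\Phi_k-G_k+2\lambda|x_k|+|w_k| .
\end{equation}

\emph{Conclusion.} If $|w_k|\le\lambda|x_k|$, then \eqref{e:gain}, \eqref{e:step} and \eqref{e:cold} imply
\[
\Phi_{k+1}\le\Phi_k-G_k/4\le\Phi_k-\lambda|x_k|\le(1-\lambda)\Phi_k .
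\]
This closes the induction and shows that $\Phi_k\le(1-\lambda)^k|x_0|$. The first two bounds now follow from \eqref{e:r} and \eqref{e:c0}. For the third, note that
\[
c_0(z_k)\le2KrG_k\le8K^2|x_0|(\Phi_k-\Phi_{k+1}),
\]
and sum over $k$.

If $\Gamma$ is constant, then \eqref{e:level} holds at every level, so the condition $\Phi_k\le R$ is not needed. With the additional error $\omega$, \eqref{e:step} gives $\Phi_{k+1}\le(1-\lambda)\Phi_k+\omega$, and the last claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:sweep}}]
Assume inductively, as above, that the first solve at step $k$ returns a plan of merit at most $R$. That plan is connected, and $\sqrt{J_0}\le K\min\{R,|x_k|\}$. A replacement at $j$ occurs only if $K|\xi_j|<\sqrt{J_j}\le KR$. Theorem~\ref{t:plan} then applies, and the new tail starts at $\xi_j$, is connected, and costs at most $K^2|\xi_j|^2$. The replacement leaves $\xi_i$ unchanged and lowers $J_i$ for every $i\le j$.

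After the pass, therefore, $J_j\le K^2|\xi_j|^2\le\Lambda K^2c_j$ for all $j$. As in \cite{TMT}, it follows that
\[
J_{j+1}=J_j-c_j\le\Big(1-\frac1{\Lambda K^2}\Big)J_j .
\]
Lemma~\ref{l:seg} now gives the decay bound. For the stated $N$, that bound implies $|\xi_{N-1}|\le2\lambda|x_k|$, which replaces \eqref{e:small}. The rest of the proof of Theorem~\ref{t:rhc} uses only descent and $|\xi_0-x_k|\le|x_k|/2$, and the pass preserves both.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:track}}]
Assume (i). The error $(e,\mu)=(x-x^*,u-u^*)$ obeys
\[
\dot e=F(x^*+e,u^*+\mu)-F(x^*,u^*).
\]
This field vanishes at the origin and has the same Lipschitz constant and the same linearizations as $F$. The proofs of Proposition~\ref{p:ex}(a) and Theorems~\ref{t:plan} and~\ref{t:rhc} do not use time invariance, provided that segment $j$ at step $k$ uses the dynamics on $[(k+j)\delta,(k+j+1)\delta]$. They give (iii) with $C=8K^2$. Clearly (iii) implies (ii).

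Assume (ii). Take a trajectory $(x^*,u^*)$ on $[0,T]$, extend it by zero input, and fix a unit vector $\eta$. For $\alpha>0$, let $(x_\alpha,u_\alpha)$ track it from $x^*(0)+\alpha\eta$. The inputs $\hu_\alpha=(u_\alpha-u^*)/\alpha$ are bounded in $L^2$. Let $\hx_\alpha$ be the variation with input $\hu_\alpha$ and initial value $\eta$. Fr\'echet differentiability gives $(x_\alpha-x^*)/\alpha=\hx_\alpha+o(1)$ uniformly on $[0,T]$ as $\alpha\to0$. Hence $\|(\hx_\alpha,\hu_\alpha)\|_2^2\le C+o(1)$ on $[0,T]$, and (i) holds with $\gamma=C+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:alg}}]
Let $h_j=(\eta_j,\hu_j)$ be the $j$th block of $h$. Let $p_j$ be the resulting change in segment $j$, and let $e_j$ be $p_j$ minus its first-order approximation. Gr\"onwall's inequality gives $\|p_j\|_\infty\le C\|h_j\|$. Moreover $e_j(0)=0$ and
\[
|\dot e_j|\le L_F|e_j|+\tfrac M2\big(|p_j|^2+|\hu_j|^2\big),
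\]
so $\|e_j\|_\infty\le CM\|h_j\|^2$. Here $C$ depends only on $\delta$ and $L_F$.

The sum of the norms of the defects differs from its model by at most $\sum_j\|e_j\|_\infty$. Since $\sqrt J$ is a seminorm of the segments and inputs, it differs from its model by at most $\beta\sqrt{1+\delta}\sum_j\|e_j\|_\infty$. As $\beta/K\le1/3$, a suitable choice of $C_0$ gives
\[
\big|\Phi(z+h;x)-\Phi_z^{\mathtt{jac}}(h)\big|\le\frac\rho2\|h\|^2 .
\]
Applying this once at the minimizer in \eqref{e:prox} and once at an arbitrary $h$, we obtain
\begin{equation}\label{e:env}
\Phi(z^+;x)\le\Phi(z+h;x)+\rho\|h\|^2\qquad\text{for all }h .
\end{equation}
Taking $h=0$ shows that the merit never increases. It starts at no more than $|x|$, and every iteration except the last lowers it by more than $a\Delta/4$. The number of iterations is therefore at most
\[
1+\frac{4|x|}{a\Delta}\le1+\frac4{a\theta}+\frac{16\rho|x|}{a^2},
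\]
which is the stated bound.

Let $z$ be the returned plan. The stopping rule, \eqref{e:env} and $\rho\Delta^2\le a\Delta/4$ give
\[
\Phi(z;x)\le\Phi(z+h;x)+a\Delta/2\qquad\text{whenever }\|h\|\le\Delta .
\]
Apply \eqref{e:ek} on the closed ball of radius $\Delta$ about $z$. Its first inequality gives $\|z^*-z\|\le\Delta/2\le\theta|x|$, so $z^*$ is an interior point. Its second inequality shows that $z^*$ is $\epsilon$-stationary, because $a=\epsilon\varphi'$. Thus Assumption~\ref{a:plan} holds.

Finally, let $\theta=\lambda e^{-L_F\delta}$. During step $k$ the plant stays within $\lambda|x_k|$ of the first segment of $z_k$, so Theorem~\ref{t:rhc} applies. By \eqref{e:c0}, the cost actually incurred during that step is at most
\[
2c_0+2\beta^2\delta\lambda^2|x_k|^2\le(2+\delta)c_0 .
\]
Summing gives the bound on the closed-loop cost. Substituting $N=O(K^6)$ and $1/\theta=O(K^2)$ gives the iteration count.
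\end{proof}

\end{document}
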